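# Robust dissipativity under interval uncertainty for arbitrary quadratic supplies

Claude

*Autonomous unpublished manuscript*

**Abstract.** We estimate the largest level of uncertainty at which all instances of an interval uncertain linear system have a common dissipativity certificate. Barb, Ben-Tal, and Nemirovski gave a semidefinite lower bound on this level. They proved it tight within $\pi/2$ when the output block $Q$ of the supply is negative semidefinite or the output equation is certain. We remove both restrictions. For entrywise interval uncertainty and any quadratic supply, a semidefinite program with one more matrix variable is tight within $25(k+1)$, where $k$ is the number of positive eigenvalues of $Q$ on the perturbed outputs. For $k=0$ the factor is $\pi/2$. Linear growth in $k$ is unavoidable for this program, and no polynomial time algorithm achieves $O(k^{1-\epsilon})$ unless P = NP. The analysis extends to box uncertainty whose basic perturbations have rank one whenever they affect the output, and to the feedback problems of extracting storage and providing supply (with certain feedthrough if the feedback is to be designed).

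**Key words.** dissipative linear systems, interval uncertainty, matrix cube theorem, quadratic matrix inequalities, semidefinite programming

## 1. Introduction and motivation

A dissipation inequality is of use in design only if it survives errors in the model. Consider the system
$$\dot z=Az+Bu,\qquad y=Cz+Du, \tag{1}$$
with the supply
$$\mathfrak S(y,u)=y^TQy+2y^TSu+u^TRu. \tag{2}$$
Suppose that each coefficient of (1) may deviate from its nominal value by $\rho$ times a given tolerance. Let $\rho^*$ be the supremum of the levels $\rho$ at which one quadratic storage function serves all the resulting systems.

Computing $\rho^*$ is NP-hard. Barb, Ben-Tal, and Nemirovski [1] used the matrix cube theorem [2] to construct a tractable lower bound. They showed that it is within $\pi/2$ of $\rho^*$ if $Q\preceq0$ or if $C,D$ are certain [1, Proposition 4.2]. Otherwise their construction discards a positive semidefinite term that is quadratic in the perturbation, and they note that they cannot estimate the resulting loss. Their guarantees for extracting storage and providing supply with a general $\mathfrak S$ need $Q=0$ or certain $C,D$. This leaves the following question.

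> (?) *How well can $\rho^*$ be approximated efficiently when the supply is arbitrary and the output equation is uncertain?*

The answer depends on the number $k$ of positive eigenvalues of $Q$ restricted to the perturbed outputs. For interval uncertainty we prove the following.

* There is an explicit semidefinite bound $\widehat\rho$, never below that of [1], with $\widehat\rho\le\rho^*\le25(k+1)\widehat\rho$. For given $k$, the factor is independent of the numbers of states, inputs, outputs, and uncertain entries. For $k=0$ it can be replaced by $\pi/2$ (Theorem 4.4). The bound of [1] can lose an infinite factor already for $k=1$.
* The ratio $\rho^*/\widehat\rho$ can exceed any number below $\cot(\pi/4k)\ge k$. Approximating $\rho^*$ within $O(k^{1-\epsilon})$ is NP-hard (Propositions 5.1 and 5.2).

The upper bound comes from an extension of the matrix cube theorem to inequalities with a convex quadratic term in the perturbation (Theorem 4.1).

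Let us relate this to earlier work. Ben-Tal, Nemirovski, and Roos [4] extended the matrix cube theorem to complex and block perturbations. Helton, Klep, McCullough, and Schweighofer [8] evaluated its constant and proved it sharp. These results concern inequalities that are affine in the perturbation. Slack variable and multiplier relaxations for nonlinear dependence are standard (see [13]), and our program is of this kind. What is new is its tightness guarantee.

The closest guarantees we know of are those of Luo, Sidiropoulos, Tseng, and Zhang [11] and of He, Luo, Nie, and Zhang [6] for homogeneous quadratic minimization. Their losses grow with the number of constraints. From these papers and [3] we take the idea of combining small ball estimates with the probability that a quadratic form lies below its mean. To replace the number of constraints by a dimension we use an Auerbach basis, a device familiar from $\ell_1$ subspace embeddings [14].

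Sections 2 and 3 fix notation and recall the problems of [1]. Section 4 contains the approximations and their analysis. Section 5 gives examples showing the limits of what can be achieved.

We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|_1$ for the $\ell_1$ norm of a vector. The spectral, Frobenius, and trace norms of a matrix are $\|\cdot\|$, $\|\cdot\|_F$, and $\|\cdot\|_*$. The space of symmetric $n\times n$ matrices is $\mathbf S^n$, its positive semidefinite cone is $\mathbf S^n_+$, and $t_+=\max(t,0)$. Suprema of uncertainty levels are taken over $\rho>0$ and lie in $[0,\infty]$, with $\sup\emptyset=0$.

## 2. Dissipative systems

In (1), let $z\in\mathbf R^n$, $u\in\mathbf R^m$, $y\in\mathbf R^p$, and put $\Sigma=\begin{bmatrix}A&B\\C&D\end{bmatrix}$. For $Z\in\mathbf S^n$ define $\mathbb D_\Sigma[Z]\in\mathbf S^{n+m}$ by
$$\begin{bmatrix}z\\u\end{bmatrix}^T\mathbb D_\Sigma[Z]\begin{bmatrix}z\\u\end{bmatrix}=\mathfrak S(Cz+Du,u)-2z^TZ(Az+Bu). \tag{3}$$
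A *dissipativity certificate* is a matrix $Z\succeq0$ with $\mathbb D_\Sigma[Z]\succeq0$. This says that the storage $z^TZz$ never grows faster than the supply. By Willems' theory [15], a controllable system is dissipative exactly when it has a certificate. There is then a smallest certificate $Z_{av}$, giving the available storage, and a largest one $Z_{req}$, giving the required supply.

## 3. Dissipativity under uncertainty

As in [1], we work with the box
$$\mathcal U_\rho=\Big\{\Sigma(\delta)=\Sigma_0+\sum_{\ell=1}^L\delta_\ell\,d\Sigma_\ell:\ \|\delta\|_\infty\le\rho\Big\},\qquad d\Sigma_\ell=\begin{bmatrix}dA_\ell&dB_\ell\\dC_\ell&dD_\ell\end{bmatrix}. \tag{4}$$
The nominal system $\Sigma_0$, with blocks $A_0,B_0,C_0,D_0$, is controllable and dissipative. *Interval uncertainty* is the case in which each $d\Sigma_\ell$ has a single nonzero entry.

Put $Y_\ell=[dC_\ell,\ dD_\ell]$, $Y(\delta)=\sum_\ell\delta_\ell Y_\ell$, and $\mathbb D_0=\mathbb D_{\Sigma_0}$. Expanding (3) gives
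$$\mathbb D_{\Sigma(\delta)}[Z]=\mathbb D_0[Z]+\sum_{\ell=1}^L\delta_\ell\mathbb D_\ell[Z]+Y(\delta)^TQY(\delta), \tag{5}$$
where
$$\mathbb D_\ell[Z]=\mathcal N[Z]^Td\Sigma_\ell+d\Sigma_\ell^T\mathcal N[Z],\qquad \mathcal N[Z]=\begin{bmatrix}-Z&0\\QC_0&QD_0+S\end{bmatrix}.$$

**Definition 3.1.** Let $\mathcal Y\subset\mathbf R^p$ be the sum of the ranges of $Y_1,\dots,Y_L$, and let $\Pi_{\mathcal Y}$ be the orthogonal projector onto it. We denote by $k_+$ and $k_-$ the numbers of positive and negative eigenvalues of $Q_{\mathcal Y}=\Pi_{\mathcal Y}Q\Pi_{\mathcal Y}$.

Thus $k_+=0$ if $Q\preceq0$, and $k_+=k_-=0$ if $Q=0$ or $C,D$ are certain. When the relevant index is positive, we use the following hypothesis.

**Assumption R.** Every $d\Sigma_\ell$ with $Y_\ell\ne0$ has rank one.

Interval uncertainty always satisfies it. Perturbations affecting only $[A,B]$ may have any rank.

### 3.1. Common dissipativity certificate

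**Problem 1.** Given a set $\mathcal I\subset\mathbf S^n_+$ described by linear matrix inequalities (LMIs), find the supremum $\rho_1^*$ of the levels $\rho$ for which some $Z\in\mathcal I$ satisfies
$$\mathbb D_\Sigma[Z]\succeq0\quad\forall\,\Sigma\in\mathcal U_\rho. \tag{6}$$

### 3.2. Extracting available storage and providing required supply

For a feedback $u=Fz$, put $\mathbf F=\begin{bmatrix}I\\F\end{bmatrix}$ and consider
$$\mathbb D_\Sigma[G]\succeq0,\qquad -\mathbf F^T\mathbb D_\Sigma[H]\mathbf F\succ0\qquad\forall\,\Sigma\in\mathcal U_\rho. \tag{7}$$
Let $Z_{av},Z_{req}$ refer to the nominal system, and fix $\epsilon\in(0,1)$.

**Problems 2 and 3.** Find the supremum of the levels $\rho$ for which (7) can be satisfied together with
$$(1-\epsilon)Z_{av}\preceq H\prec G\quad\text{(Problem 2)},\qquad 0\preceq G\prec H\preceq(1+\epsilon)Z_{req}\quad\text{(Problem 3)}.$$
In Problems 2A and 3A, $F$ is given and the variables are $G,H$. In Problems 2B and 3B, $H$ is given and the variables are $G,F$.

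By [1, Propositions 3.2 and 3.3], these conditions certify that the feedback robustly extracts nearly the nominal available storage, or reaches a target state with nearly the nominal required supply.

## 4. Processing the problems

### 4.1. A quadratic matrix cube theorem

Let $\mathcal A_0,\dots,\mathcal A_L\in\mathbf S^N$, let $M_1,\dots,M_L\in\mathbf R^{p\times N}$, and put $M(\delta)=\sum_\ell\delta_\ell M_\ell$. For $\rho>0$ consider
$$\mathcal A_0+\sum_{\ell=1}^L\delta_\ell\mathcal A_\ell+M(\delta)^TM(\delta)\succeq0\qquad\forall\,\delta:\ \|\delta\|_\infty\le\rho. \tag{8}$$
For every $W$ we have $M^TM\succeq W^TM+M^TW-W^TW$. This suggests the following system in the variables $W\in\mathbf R^{p\times N}$ and $X_\ell\in\mathbf S^N$:
$$X_\ell\succeq\pm\big(\mathcal A_\ell+W^TM_\ell+M_\ell^TW\big),\quad \ell=1,\dots,L, \tag{9a}$$
$$\mathcal A_0-\rho\sum_\ell X_\ell\succeq W^TW. \tag{9b}$$
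A Schur complement turns (9b) into an LMI. With $W=0$, (9) is the matrix cube approximation of [2].

The function $\vartheta$ of [2] is defined by
$$\frac1{\vartheta(\mu)}=\min\Big\{\mathbf E\Big|\sum_{i=1}^\mu\lambda_i\gamma_i^2\Big|:\ \|\lambda\|_1=1\Big\}, \tag{10}$$
where the $\gamma_i$ are independent standard normal variables. It is nondecreasing, $\vartheta(2)=\pi/2$, and $1\le\vartheta(\mu)\le\pi\sqrt\mu/2$. Put
$$\Theta(k,\mu)=\min\Big\{\big(\sqrt{\vartheta(\mu)}+15\sqrt k\big)^2,\ \max\{25(k+1),\,16\sqrt\mu\}\Big\}. \tag{11}$$
Then $\Theta$ is nondecreasing in both arguments, $\Theta(0,\mu)=\vartheta(\mu)$, and $\Theta(k,2)\le25(k+1)$.

**Theorem 4.1.** *Let $J=\{\ell:M_\ell\neq0\}$ and $k=\operatorname{Rank}[M_1,\dots,M_L]$. Let $\mu\ge1$ be an integer with $\operatorname{Rank}\mathcal A_\ell\le\mu$ for all $\ell\in\{1,\dots,L\}\setminus J$.*

(i) *If (9) is solvable, then (8) holds.*

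(ii) *Suppose that for each $\ell\in J$ there are vectors $a_\ell,h_\ell,f_\ell$ with*
$$M_\ell=f_\ell a_\ell^T,\qquad\mathcal A_\ell=a_\ell h_\ell^T+h_\ell a_\ell^T. \tag{12}$$
*If (8) holds at level $\Theta(k,\mu)\rho$, then (9) is solvable at level $\rho$.*

The case $k=0$ is the matrix cube theorem. The proof needs two lemmas. The first says that (9) tests (8) on matrix-valued perturbations. In the affine case this interpretation is due to Helton, Klep, and McCullough [7].

**Lemma 4.2.** *For $V\in\mathbf R^{N\times d}$ and $U_1,\dots,U_L\in\mathbf S^d$, put*
$$\Gamma(V,U)=\operatorname{Tr}(V^T\mathcal A_0V)+\sum_\ell\operatorname{Tr}(V^T\mathcal A_\ell VU_\ell)+\Big\|\sum_\ell M_\ell VU_\ell\Big\|_F^2. \tag{13}$$
*If (9) is solvable, then $\Gamma(V,U)\ge0$ for all $d$, $V$, and $U$ with $\|U_\ell\|\le\rho$. If (9) is unsolvable, then $\Gamma(V,U)<0$ for some invertible $V\in\mathbf R^{N\times N}$ and some $U$ with $\|U_\ell\|\le\rho$.*

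*Proof.* Write $\mathcal A_\ell^W=\mathcal A_\ell+W^TM_\ell+M_\ell^TW$. Completing the square gives
$$\Gamma(V,U)=\operatorname{Tr}\big(V^T(\mathcal A_0-W^TW)V\big)+\sum_\ell\operatorname{Tr}(V^T\mathcal A_\ell^WVU_\ell)+\Big\|\sum_\ell M_\ell VU_\ell-WV\Big\|_F^2.$$
If $X\succeq\pm B$ and $\|U\|\le\rho$, then
$$2\rho\operatorname{Tr}X+2\operatorname{Tr}(BU)=\operatorname{Tr}\big((X+B)(\rho I+U)\big)+\operatorname{Tr}\big((X-B)(\rho I-U)\big)\ge0.$$
Apply this with $X=V^TX_\ell V$ and $B=V^T\mathcal A_\ell^WV$, and use (9b). This proves the first claim.

For the second, let $\mathcal C$ be the set of $T\in\mathbf S^N$ such that $T\succeq W^TW+\rho\sum_\ell X_\ell$ for some solution of (9a). It is nonempty and convex, and $\mathcal C+\mathbf S^N_+\subset\mathcal C\subset\mathbf S_+^N$. It is closed, because (9a) forces $X_\ell\succeq0$, so that a bound on $T$ bounds $W$ and all $X_\ell$.

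If (9) is unsolvable, then $\mathcal A_0\notin\mathcal C$. Hence there is $E\succeq0$ with $\operatorname{Tr}(E\mathcal A_0)<\inf_{T\in\mathcal C}\operatorname{Tr}(ET)$. Since $\mathcal C\subset\mathbf S^N_+$, we may add a small multiple of $I$ to $E$. Thus $E=V^2$ with $V\succ0$.

For any $W$, the matrices $X_\ell=V^{-1}\big((V\mathcal A_\ell^WV)^2\big)^{1/2}V^{-1}$ satisfy (9a). With $W'=WV$ we obtain
$$\begin{aligned}\operatorname{Tr}(V\mathcal A_0V)&<\inf_W\Big\{\|WV\|_F^2+\rho\sum_\ell\|V\mathcal A^W_\ell V\|_*\Big\}\\&=\inf_{W'}\max_{\|U_\ell\|\le\rho}\Big\{\|W'\|_F^2-\sum_\ell\operatorname{Tr}(V\mathcal A_\ell VU_\ell)-2\operatorname{Tr}\Big(W'^T\sum_\ell M_\ell VU_\ell\Big)\Big\}.\end{aligned}$$
The last expression is convex in $W'$ and affine in $U$, and $U$ ranges over a compact convex set. We may therefore exchange the infimum and the maximum. Minimizing over $W'$ then gives $\Gamma(V,U)<0$ for some admissible $U$. ∎

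For $k=0$, one finishes by averaging the quadratic form in (8), minimized over $\delta$, against a Gaussian vector. The quadratic term introduces a multiplier that depends nonlinearly on this vector. The next lemma controls that multiplier using only the dimension of the space in which it lies.

**Lemma 4.3.** *Let $J$ be a finite set, and let $\mathcal L\subset\mathbf R^J$ be a subspace of dimension $k\ge1$. For $\ell\in J$ let $a_\ell,b_\ell,h_\ell\in\mathbf R^N$, with $|a_\ell|=1$ and $|b_\ell|\le1$. Let $\Phi\in\mathbf S^N$, let $\{B_j\}\subset\mathbf S^N$ be a finite family of matrices of rank at most $\mu$, and put $K=\Theta(k,\mu)$. Suppose that for each $g\in\mathbf R^N$ there is $s\in(h_\ell^Tg)_{\ell\in J}+\mathcal L$ with*
$$g^T\Phi g\ge K\sum_j|g^TB_jg|+\sum_{\ell\in J}|s_\ell|\big(K|a_\ell^Tg|-|b_\ell^Tg|\big). \tag{14}$$
*Then $\operatorname{Tr}\Phi\ge\sum_j\|B_j\|_*$.*

*Proof.* We use two facts about a real random variable $X$ with a log-concave density [10, Lemmas 5.4 and 5.5]:

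* $\operatorname{Prob}\{X\le\mathbf EX\}\ge1/e$;
* the density is at most $(\operatorname{Var}X)^{-1/2}$.

They apply to $\sum_{i=1}^{2r}g_i^TBg_i$ when $0\ne B\in\mathbf S^N$ and the $g_i$ are independent standard Gaussian vectors. Indeed, this sum is a linear combination of independent exponential variables, and convolution preserves log-concavity.

By (11), one of the following cases holds. In each we choose an integer $r$.

(a) $K=\max\{25(k+1),16\sqrt\mu\}$. Take $r=1$.

(b) $K=(\sqrt{\vartheta(\mu)}+15\sqrt k)^2$. Take $r=\lfloor(K-1)/(25k)\rfloor$. Here $K\ge225k+1$, so $r\ge9$ and $K<25k(r+1)+1\le28kr$.

In both cases $K'=K-1$ satisfies
$$K'\ge25rk,\qquad K'\ge24.5(k+1)\ge49. \tag{15}$$

*Step 1: eliminating $s$.* By Auerbach's lemma [9, Proposition 1.c.3] and the Hahn–Banach theorem, $\mathcal L$ has a basis $v_1,\dots,v_k$ with $\|v_i\|_1=1$ and biorthogonal functionals $v_i^*$ of norm one on $(\mathbf R^J,\|\cdot\|_1)$. Put
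$$\Pi s=\sum_iv_i^*(s)v_i,\qquad\tau_\ell=\sum_i|(v_i)_\ell|.$$
Then $\Pi$ is a projector onto $\mathcal L$, $\sum_\ell\tau_\ell=k$, and $|(\Pi s)_\ell|\le\tau_\ell\|s\|_1$.

For $s\in(h_\ell^Tg)_\ell+\mathcal L$, the vector $s-\Pi s$ depends only on $g$, and does so linearly. Write it as $(c_\ell^Tg)_\ell$. Then
$$|s_\ell|\le\tau_\ell\|s\|_1+|c_\ell^Tg|,\qquad\sum_\ell|c_\ell^Tg|\le(k+1)\|s\|_1.$$
Define
$$\varphi_\ell(g)=\big(1+|b_\ell^Tg|-K|a_\ell^Tg|\big)_+,\qquad T(g)=\sum_\ell\tau_\ell\varphi_\ell(g).$$
The last sum in (14) is at least
$$\sum_\ell|s_\ell|(1-\varphi_\ell(g))\ge(1-T(g))\|s\|_1-\sum_\ell|c_\ell^Tg|\varphi_\ell(g).$$
Consequently, whenever $T(g)\le1$,
$$g^T\Phi g\ge K\sum_j|g^TB_jg|+\sum_\ell\Big(\frac{1-T(g)}{k+1}-\varphi_\ell(g)\Big)|c_\ell^Tg|. \tag{16}$$

*Step 2: two Gaussian integrals.* For standard Gaussian $g$ and any $c\in\mathbf R^N$, we claim that
$$\mathbf E\varphi_\ell(g)\le\frac{1.44}{K'},\qquad\mathbf E\big[|c^Tg|\varphi_\ell(g)\big]\le\frac{1.8\,|c|}{K'}. \tag{17}$$
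We may assume $|c|=1$. Let $b',c'$ be the components of $b_\ell,c$ orthogonal to $a_\ell$. Put $t=a_\ell^Tg$ and $\zeta=1+|b'^Tg|$. Then
$$\varphi_\ell(g)\le(\zeta-K'|t|)_+,\qquad|c^Tg|\le|t|+|c'^Tg|.$$
The variable $t$ is independent of $(\zeta,c'^Tg)$ and has density at most $1/\sqrt{2\pi}$. Moreover,
$$\int(\zeta-K'|t|)_+\,dt=\frac{\zeta^2}{K'},\qquad\int|t|(\zeta-K'|t|)_+\,dt=\frac{\zeta^3}{3K'^2}.$$
The first three absolute moments of a standard normal variable are $\alpha,1,2\alpha$, where $\alpha=\sqrt{2/\pi}$. Together with Hölder's inequality, this gives
$$\mathbf E\zeta^2\le2+2\alpha<3.6,\qquad\mathbf E\zeta^3\le4+5\alpha<8,\qquad\mathbf E\big[|c'^Tg|\zeta^2\big]\le2+3\alpha<4.4.$$
Now (17) follows from $K'\ge49$, since $3.6/\sqrt{2\pi}<1.44$ and $(4.4+8/147)/\sqrt{2\pi}<1.8$.

*Step 3: averaging over a good event.* Let $g_1,\dots,g_{2r}$ be independent standard Gaussian vectors. Put
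$$\Omega_0=\Big\{\sum_ig_i^T\Phi g_i\le2r\operatorname{Tr}\Phi\Big\},\qquad\omega=\mathbf 1_{\Omega_0}\Big(1-\sum_iT(g_i)\Big)_+,\qquad\Omega=\{\omega>0\}.$$
We have $\operatorname{Prob}\Omega_0\ge1/e$, trivially so if $\Phi=0$. By (15) and (17),
$$P:=\operatorname{Prob}\Omega\ge\mathbf E\omega\ge\frac1e-\frac{2.88\,rk}{K'}\ge\frac1e-0.1152>\frac14.$$

For a unit vector $c$, let $\sigma=|c^Tg_1|+|c^Tg_2|$. The standard planar Gaussian density is at most $1/(2\pi)$, so $\operatorname{Prob}\{\sigma\le t\}\le t^2/\pi$. Since $0\le\omega\le1$,
$$\mathbf E[\omega\sigma]=\int_0^\infty\mathbf E[\omega\mathbf 1_{\{\sigma>t\}}]\,dt\ge\int_0^\infty\Big(\frac14-\frac{t^2}\pi\Big)_+dt=\frac{\sqrt\pi}{12}.$$
The same bound holds for each of the $r$ pairs $(g_{2i-1},g_{2i})$.

On $\Omega$ we have $1-T(g_i)\ge\omega>0$ for every $i$. Sum (16) over $g_1,\dots,g_{2r}$ and integrate over $\Omega$. With $\eta_j=\frac1{2r}\sum_i|g_i^TB_jg_i|$, the result is
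$$2rP\operatorname{Tr}\Phi\ge2rK\sum_j\mathbf E[\mathbf 1_\Omega\eta_j]+r\Big(\frac{\sqrt\pi}{12(k+1)}-\frac{3.6}{K'}\Big)\sum_\ell|c_\ell|.$$
The bracket is nonnegative by (15), because $\sqrt\pi/12>0.147>3.6/24.5$. Hence
$$\operatorname{Tr}\Phi\ge K\sum_j\mathbf E[\eta_j\mid\Omega]. \tag{18}$$

*Step 4: the trace norms.* Fix $B=B_j\ne0$ and $\eta=\eta_j$. By (18), it suffices to show that $K\,\mathbf E[\eta\mid\Omega]\ge\|B\|_*$.

In case (a), $2\eta\ge|X|$, where $X=g_1^TBg_1+g_2^TBg_2$ has variance $4\|B\|_F^2$. The density bound gives $\operatorname{Prob}\{|X|\le t\}\le t/\|B\|_F$. Therefore
$$\mathbf E[\eta\mid\Omega]\ge\frac1{2P}\int_0^\infty\Big(P-\frac t{\|B\|_F}\Big)_+dt=\frac{P\|B\|_F}4\ge\frac{\|B\|_*}{16\sqrt\mu}\ge\frac{\|B\|_*}K.$$

In case (b), put $\beta=\mathbf E\eta=\mathbf E|g_1^TBg_1|$. By (10), $\beta\ge\|B\|_*/\vartheta(\mu)$. The vectors $(g_1\pm g_2)/\sqrt2$ are independent and standard, so also
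$$\beta\ge\tfrac12\mathbf E|g_1^TBg_1-g_2^TBg_2|=\mathbf E|g_1^TBg_2|=\alpha\,\mathbf E|Bg_1|\ge\tfrac2\pi\|B\|_F.$$
The last step is Jensen's inequality, applied to the absolute values of the coordinates of $Bg_1$ in an eigenbasis of $B$.

Next, $\operatorname{Var}\eta\le\operatorname{Var}(g_1^TBg_1)/(2r)=\|B\|_F^2/r$. The Cauchy–Schwarz inequality for the covariance of $\eta$ and $\mathbf 1_\Omega$, together with $r\ge K/(28k)$, yields
$$\mathbf E[\eta\mid\Omega]\ge\beta-\sqrt{\frac{1-P}P\operatorname{Var}\eta}\ge\beta\Big(1-\frac\pi2\sqrt{\frac{84k}K}\Big)\ge\beta\Big(1-15\sqrt{\frac kK}\Big).$$
Thus $K\,\mathbf E[\eta\mid\Omega]\ge\beta\sqrt{K\vartheta(\mu)}\ge\beta\vartheta(\mu)\ge\|B\|_*$. ∎

*Proof of Theorem 4.1.* Part (i) is Lemma 4.2 with $d=1$.

For (ii), rescale the perturbations so that $\rho=1$. Suppose that (8) holds at level $K=\Theta(k,\mu)$ and that (9) is unsolvable. Take $V,U$ from Lemma 4.2. Replace every $\mathcal A_\ell$, $\ell\ge0$, by $V^T\mathcal A_\ell V$, and every $M_\ell$ by $M_\ell V$. This preserves (8), (12), and all ranks, so we may assume $V=I$. By rescaling $f_\ell$ and $h_\ell$ we may also assume $|a_\ell|=1$.

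For $\ell\in J$ put $b_\ell=U_\ell a_\ell$, so that $|b_\ell|\le1$. Define
$$W=\sum_\ell M_\ell U_\ell=\sum_{\ell\in J}f_\ell b_\ell^T,\qquad\Phi=\mathcal A_0+\sum_{\ell\in J}(b_\ell h_\ell^T+h_\ell b_\ell^T)+W^TW.$$
Below, $\ell\notin J$ means $\ell\in\{1,\dots,L\}\setminus J$. We have $\Gamma(I,U)=\operatorname{Tr}\Phi+\sum_{\ell\notin J}\operatorname{Tr}(\mathcal A_\ell U_\ell)<0$, and hence
$$\operatorname{Tr}\Phi<\sum_{\ell\notin J}\|\mathcal A_\ell\|_*. \tag{19}$$

Fix $g\in\mathbf R^N$, and let $\delta^*$ minimize
$$\psi(\delta)=g^T\mathcal A_0g+\sum_\ell\delta_\ell\,g^T\mathcal A_\ell g+|M(\delta)g|^2$$
over $\|\delta\|_\infty\le K$. Put $w=M(\delta^*)g$. The partial derivatives of $\psi$ at $\delta^*$ are $d_\ell=g^T\mathcal A_\ell g+2w^TM_\ell g$, and optimality gives $\delta_\ell^*d_\ell=-K|d_\ell|$. Consequently,
$$0\le\psi(\delta^*)=g^T\mathcal A_0g-|w|^2-K\sum_\ell|d_\ell|.$$
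For $\ell\notin J$ we have $d_\ell=g^T\mathcal A_\ell g$. For $\ell\in J$, (12) gives $d_\ell=s_\ell\,a_\ell^Tg$, where $s_\ell=2(h_\ell^Tg+f_\ell^Tw)$. It follows that
$$\begin{aligned}g^T\Phi g&=g^T\mathcal A_0g-|w|^2+\sum_{\ell\in J}s_\ell\,b_\ell^Tg+|Wg-w|^2\\&\ge K\sum_{\ell\notin J}|g^T\mathcal A_\ell g|+\sum_{\ell\in J}|s_\ell|\big(K|a_\ell^Tg|-|b_\ell^Tg|\big).\end{aligned}$$

If $k=0$, then $J$ is empty and $K=\vartheta(\mu)$. Taking Gaussian expectations and using (10) contradicts (19).

If $k\ge1$, the subspace $\mathcal L=\{(f_\ell^Tw)_{\ell\in J}:w\in\mathbf R^p\}$ has dimension $k$. Lemma 4.3, with $2h_\ell$ in place of $h_\ell$, again contradicts (19). ∎

*Remark 1.* The theorem remains true when (8) and (9b) are both made strict. By compactness of the box, each strict condition is equivalent to the nonstrict one with $\mathcal A_0-\varepsilon I$ in place of $\mathcal A_0$, for some $\varepsilon>0$.

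### 4.2. Approximating Problem 1

Call a pair $P_+,P_-\in\mathbf S^p$ a *splitting* if
$$y^TQy=|P_+y|^2-|P_-y|^2\qquad\forall y\in\mathcal Y.$$
Unless stated otherwise, we use the square roots of the positive and negative parts of $Q_{\mathcal Y}$. For this choice $\dim P_\pm\mathcal Y=k_\pm$. Set
$$\mathcal A_0[Z]=\begin{bmatrix}\mathbb D_0[Z]&0\\0&I_p\end{bmatrix},\quad\mathcal A_\ell[Z]=\begin{bmatrix}\mathbb D_\ell[Z]&Y_\ell^TP_-\\P_-Y_\ell&0\end{bmatrix},\quad M_\ell=[P_+Y_\ell,\ 0]. \tag{20}$$
By (5) and a Schur complement, (6) is *equivalent* to (8) with these data.

Our approximation is the following system of LMIs in $Z,W,X_1,\dots,X_L$:
$$\begin{gathered}Z\in\mathcal I,\qquad X_\ell\succeq\pm\big(\mathcal A_\ell[Z]+W^TM_\ell+M_\ell^TW\big),\quad\ell=1,\dots,L,\\ \begin{bmatrix}\mathcal A_0[Z]-\rho\sum_\ell X_\ell&W^T\\W&I_p\end{bmatrix}\succeq0.\end{gathered} \tag{21}$$
Let $\widehat\rho_1$ be the supremum of the levels at which (21) is solvable. Since $X_\ell\succeq0$, solvability is monotone in $\rho$. As in [1], finding $\widehat\rho_1$ is a generalized eigenvalue problem of polynomial size.

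**Theorem 4.4.** *Let the quadratic supply be arbitrary, and put $\mu=\max\{1,\ \max_{\ell\ge1,Z}\operatorname{Rank}\mathcal A_\ell[Z]\}$.*

(i) *The $Z$-component of any solution of (21) satisfies (6). Thus $\widehat\rho_1\le\rho_1^*$. Moreover, $\widehat\rho_1$ is at least the bound of [1, Proposition 4.2].*

(ii) *Suppose that $k_+=0$ or that Assumption R holds. Then every $Z\in\mathcal I$ satisfying (6) at level $\Theta(k_+,\mu)\rho$ extends to a solution of (21) at level $\rho$. Hence*
$$\widehat\rho_1\le\rho_1^*\le\Theta(k_+,\mu)\,\widehat\rho_1.$$

(iii) *For interval uncertainty, $\rho_1^*\le25(k_++1)\widehat\rho_1$. If also $k_+=0$, then $\rho_1^*\le\frac\pi2\widehat\rho_1$.*

*Proof.* The first claim of (i) is Theorem 4.1(i).

For the comparison with [1], take any splitting and apply Lemma 4.2 to (20). Split the matrix argument of $\Gamma$ into its first $n+m$ rows $V$ and its last $p$ rows $V'$, and put $\Xi=\sum_\ell Y_\ell VU_\ell$. The terms involving $V'$ are $\|V'\|_F^2+2\operatorname{Tr}(V'^TP_-\Xi)$, with minimum $-\|P_-\Xi\|_F^2$. The columns of $\Xi$ lie in $\mathcal Y$. Hence $Z\in\mathcal I$ extends to a solution of (21) if and only if
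$$\operatorname{Tr}(V^T\mathbb D_0[Z]V)+\sum_\ell\operatorname{Tr}(V^T\mathbb D_\ell[Z]VU_\ell)+\operatorname{Tr}(\Xi^TQ\Xi)\ge0 \tag{22}$$
for all $d$, all $V\in\mathbf R^{(n+m)\times d}$, and all $U_\ell\in\mathbf S^d$ with $\|U_\ell\|\le\rho$. This condition does not involve the splitting. System (31) of [1] is (21) with $W=0$ and the splitting obtained from the positive and negative parts of $Q$ itself. This proves (i).

Suppose that $d\Sigma_\ell=vq^T$, and let $v'$ consist of the last $p$ entries of $v$. Then (12) holds with
$$a_\ell=\begin{bmatrix}q\\0\end{bmatrix},\qquad h_\ell=\begin{bmatrix}\mathcal N[Z]^Tv\\P_-v'\end{bmatrix},\qquad f_\ell=P_+v'.$$
Under Assumption R this covers every $\ell$ with $M_\ell\ne0$. If $k_+=0$, there is no such $\ell$. Since $\operatorname{Rank}[M_1,\dots,M_L]=k_+$, Theorem 4.1(ii) gives (ii).

For interval uncertainty every $d\Sigma_\ell$ has rank one, so the same formula shows that $\mu\le2$. This gives (iii). ∎

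Both cases of [1, Proposition 4.2(ii)] have $k_+=0$. In those cases $\mu$ is the same as in [1], and Theorem 4.4 returns the factor $\vartheta(\mu)$ proved there.

### 4.3. Approximating Problems 2A, 3A, 2B, and 3B

We treat the first inequality in (7) by (9) with the data (20) at $Z=G$. In the second inequality the roles of $P_+$ and $P_-$ are exchanged. It is equivalent to the strict form of (8) with the data
$$\begin{gathered}\mathcal A_0'=\begin{bmatrix}-\mathbf F^T\mathbb D_0[H]\mathbf F&0\\0&I_p\end{bmatrix},\qquad\mathcal A'_\ell=\begin{bmatrix}-\mathbf F^T\mathbb D_\ell[H]\mathbf F&\mathbf F^TY_\ell^TP_+\\P_+Y_\ell\mathbf F&0\end{bmatrix},\\ M_\ell'=[P_-Y_\ell\mathbf F,\ 0].\end{gathered} \tag{23}$$
We replace it by the strict form of (9), with a separate set of auxiliary variables. We keep the constraints relating $G$ and $H$. Let $\widehat\rho$ be the supremum of the levels at which the resulting system is solvable, and let $\rho^*$ be the optimal value of the problem in question.

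**Proposition 4.5.** *Consider Problem 2A or 3A, or consider Problem 2B or 3B with $D$ certain. Then the approximating system can be written as a system of LMIs, and $\widehat\rho\le\rho^*$.*

*Put $k=\max(k_+,k_-)$, and let the integer $\mu\ge1$ bound the ranks of $\mathcal A_\ell[G]$ and $\mathcal A'_\ell$, $\ell\ge1$, for all values of the variables. If $k=0$ or Assumption R holds, then $\rho^*\le\Theta(k,\mu)\widehat\rho$. For interval uncertainty, $\rho^*\le25(k+1)\widehat\rho$.*

*Proof.* If $F$ is given, then $\mathcal A_0'$ and $\mathcal A'_\ell$ are affine in $H$, and $M'_\ell$ is constant.

Suppose that $H$ is given and $D$ is certain. Then $Y_\ell\mathbf F=dC_\ell$, and the lower right $m\times m$ block of $\mathbb D_\ell[H]$ vanishes for $\ell\ge1$. So $\mathcal A_\ell'$ is affine in $F$ and $M'_\ell$ is constant. The only nonaffine term of $\mathcal A'_0$ is $-F^TR_0F$ in its upper left block, where
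$$R_0=D_0^TQD_0+D_0^TS+S^TD_0+R.$$
Nominal dissipativity gives $R_0\succeq0$, so a Schur complement again turns (9b) into an LMI.

For fixed $F,G,H$ we have $\operatorname{Rank}[M_1',\dots,M_L']\le k_-$. If $d\Sigma_\ell=vq^T$, the data (23) have the form (12) with
$$a_\ell=\begin{bmatrix}\mathbf F^Tq\\0\end{bmatrix},\qquad h_\ell=\begin{bmatrix}-\mathbf F^T\mathcal N[H]^Tv\\P_+v'\end{bmatrix},\qquad f_\ell=P_-v'.$$
Apply Theorem 4.1 to the first inequality in (7) and Remark 1 to the second, and use the monotonicity of $\Theta$. For interval uncertainty we may take $\mu=2$. ∎

All cases in which [1, Propositions 4.3 and 4.4] assert tightness have $k=0$.

## 5. Illustrating examples

In every example, $n=1$, $A=-1$, $B=(1,0,\dots,0)$, $C=0$, and $\mathcal I=\mathbf S^1_+$. Only $D$ is uncertain. We use two observations.

First, a common certificate exists at level $\rho$ if and only if $\mathfrak S(D(\delta)u,u)\ge0$ for all $u$ and all $\|\delta\|_\infty\le\rho$. For necessity put $z=0$ in (3), and for sufficiency take $Z=0$.

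Second, let $V\in\mathbf R^{m\times d}$, let $U_\ell\in\mathbf S^d$ with $\|U_\ell\|\le1$, and put $\Lambda=D_0V+\sum_\ell dD_\ell VU_\ell$. Adding a zero first row to $V$ and using (22), we find that
$$\text{if the quadratic form }x\mapsto\mathfrak S(\Lambda x,Vx)\text{ has negative trace, then }\widehat\rho_1\le1. \tag{24}$$

### 5.1. The variable $W$ is needed

Take $y=(1+\delta)u$ and $\mathfrak S=y^2$. Then $k_+=1$ and $\rho_1^*=\infty$. The approximation of [1] replaces $(1+\delta)^2$ by $1+2\delta$, so its value is at most $1/2$. System (21) is solved at every level by $Z=0$, $X_1=0$, and $W=(0,-1,0)$.

### 5.2. The dependence on $k$

Let $\phi$ be a quadratic form in $x$, let $a_i,b_i$, $i=1,\dots,k$, be vectors, and let $\lambda>0$. Take the input $u=(x,t)$ with $t\in\mathbf R^k$, and put
$$y_i=\delta_it_i-b_i^Tx,\qquad\mathfrak S=\phi(x)+\lambda\sum_{i=1}^k(t_i-a_i^Tx)^2+\lambda|y|^2. \tag{25}$$
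This is interval uncertainty with $Q=\lambda I_k$ and $k_+=k$. For $\|\delta\|_\infty\le\rho$,
$$\min_t\mathfrak S=\phi(x)+\lambda\sum_i\frac{(\delta_ia_i^Tx-b_i^Tx)^2}{1+\delta_i^2}\ge\phi(x)+\frac\lambda{1+\rho^2}\sum_i\big(|b_i^Tx|-\rho|a_i^Tx|\big)_+^2. \tag{26}$$

Our first construction uses equally spaced directions in the plane, like the gap example of [11].

**Proposition 5.1.** *For every $k\ge1$ and $0<\rho<\cot(\pi/4k)$, there is an interval uncertain system with $k_+=k$, $\widehat\rho_1\le1$, and $\rho_1^*\ge\rho$.*

*Proof.* Divide $[-\pi/4,\pi/4]$ into $k$ equal intervals with midpoints $\theta_i$. Put $b_i=(\cos\theta_i,\sin\theta_i)^T$ and $a_i=(-\sin\theta_i,\cos\theta_i)^T$.

If $|x|=1$ and $x_2^2\le x_1^2$, then $x$ or $-x$ makes an angle of at most $\pi/4k$ with some $b_i$. For this $i$ we have $|b_i^Tx|-\rho|a_i^Tx|>0$. By compactness, the right side of (26) with $\phi=x_2^2-x_1^2$ is positive on the unit circle for large $\lambda$. It remains nonnegative with $\phi=x_2^2-x_1^2-\varepsilon|x|^2$ for small $\varepsilon>0$. With this $\phi$ we have $\rho_1^*\ge\rho$.

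In (24) take $Vx=(x,a_1^Tx,\dots,a_k^Tx)$ and $U_i=a_ib_i^T+b_ia_i^T$. Row $i$ of $\Lambda$ is $a_i^TU_i-b_i^T=0$. Hence $\mathfrak S(\Lambda x,Vx)=\phi(x)$, which has trace $-2\varepsilon$. ∎

No other polynomial time method can have a smaller exponent of $k$, unless P = NP.

**Proposition 5.2.** *Fix $\epsilon\in(0,1)$ and $c\ge1$. Unless P = NP, no polynomial time algorithm returns, for every instance of Problem 1 with interval uncertainty, rational data, and $k_+\ge1$, a value $\widetilde\rho\in[0,\infty]$ such that*
$$\widetilde\rho\le\rho_1^*\le c\,k_+^{1-\epsilon}\,\widetilde\rho.$$

*Proof.* We reduce from monotone one-in-three satisfiability, which is NP-complete [12]. Given triples $\{i,j,l\}\subset\{1,\dots,\nu\}$, it asks for $x\in\{\pm1\}^\nu$ with $1+x_i+x_j+x_l=0$ for every triple. For $x=(x_0,\dots,x_\nu)$ put
$$\phi(x)=\sum_{i=1}^\nu x_i^2+(\nu+1)\sum_{\{i,j,l\}}(x_0+x_i+x_j+x_l)^2-(\nu+1)x_0^2. \tag{27}$$
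A solution of the instance, with $x_0=1$, gives $\phi=-1$.

Conversely, suppose that $\phi(x)<0$. Then $x_0\ne0$, and we normalize $x_0=1$. We have $\phi(x)\ge-(\nu+1)$, all $|x_i|\le\nu$, and $|1+x_i+x_j+x_l|<1$ for each triple. If every $x_i$ were within $1/4$ of $\pm1$, rounding would turn each triple sum into an even integer of modulus less than $2$, that is, into zero. Therefore
$$\text{in an unsatisfiable instance, }\phi(x)<0\text{ and }x_0=1\text{ imply }\big||x_i|-1\big|\ge\tfrac14\text{ for some }i. \tag{28}$$

Choose an integer $r>(9c\nu^2)^{1/\epsilon}$, polynomially bounded in $\nu$. Let
$$\mathcal T=\Big\{\tau\in\tfrac1{4r}\mathbf Z:\ |\tau|\le\nu,\ \big||\tau|-1\big|\ge\tfrac14\Big\}.$$
Use (25) with one index for each pair $(i,\tau)\in\{1,\dots,\nu\}\times\mathcal T$, and with
$$a_{i\tau}^Tx=4(x_i-\tau x_0),\qquad b_{i\tau}^Tx=x_0,\qquad\lambda=4(\nu+1)(1+r^2).$$
The system has polynomial size, and $k\le9\nu^2r$. It is nominally dissipative, because $\phi(x)+\lambda kx_0^2\ge0$.

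If the instance has a solution $x$, with $x_0=1$, then $|a_{i\tau}^Tx|\ge1$. The choice $\delta_{i\tau}=1/(a_{i\tau}^Tx)$ makes the minimum in (26) equal to $-1$. So $\rho_1^*\le1$.

Suppose that the instance is unsatisfiable. If $\phi(x)<0$ and $x_0=1$, then (28) provides a pair $(i,\tau)$ with $|x_i-\tau|\le1/(8r)$. At $\rho=r$ this pair contributes at least $\lambda/(4(1+r^2))=\nu+1$ to the right side of (26). That side is therefore nonnegative for all $x$, and $\rho_1^*\ge r$.

Since $ck^{1-\epsilon}<r$, the test $\widetilde\rho\le1$ decides satisfiability. ∎

### 5.3. The rank assumption

For general boxes, Assumption R cannot be dropped. Part (ii) below is a counterpart of Fu's inapproximability theorem for the real structured singular value [5].

**Proposition 5.3.** *Allow basic perturbations of rank at most two.*

(i) *For each $\rho>0$ there is a system with $L=k_+=2$, $\widehat\rho_1\le1$, and $\rho_1^*\ge\rho$.*

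(ii) *With $k_+$ unrestricted, it is NP-hard to distinguish $\rho_1^*\le1$ from $\rho_1^*=\infty$.*

*Proof.* (i) Take
$$y=(\delta_1u_1,\ \delta_2u_1-u_2,\ \delta_1u_2),\qquad\mathfrak S=\lambda(y_1^2+y_2^2)+y_3u_2+\tfrac14|u|^2.$$
On the compact set $|u|=1$, $\|\delta\|_\infty\le\rho$, the equations $y_1=y_2=0$ force $u_1\ne0$ and $\delta_1=0$, so that $\mathfrak S=1/4$. Hence $\mathfrak S\ge0$ on this set for large $\lambda$.

In (24) take $V=I$, $U_1=\operatorname{Diag}(0,-1)$, and $U_2=\begin{bmatrix}0&1\\1&0\end{bmatrix}$. Then $\Lambda x=(0,0,-x_2)$. The form in (24) is $\frac14|x|^2-x_2^2$, which has trace $-1/2$.

(ii) Take the input $x=(x_0,\dots,x_\nu)$ and the outputs $\delta_ix_i-x_0$ and $\delta_ix_0-x_i$, $i=1,\dots,\nu$. Let $\mathfrak S=\phi(x)+16(\nu+1)|y|^2$, with $\phi$ from (27). The nominal system is dissipative, since there $|y|^2\ge x_0^2$.

A solution of the instance, with $x_0=1$ and $\delta_i=x_i$, gives $y=0$ and $\mathfrak S=-1$. So $\rho_1^*\le1$ in the satisfiable case.

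For $x_0=1$ and any real $\delta_i$,
$$(\delta_ix_i-1)^2+(\delta_i-x_i)^2\ge\frac{(x_i^2-1)^2}{x_i^2+1}\ge(|x_i|-1)^2.$$
In the unsatisfiable case, (28) therefore gives $\mathfrak S\ge0$ for all $x$ and $\delta$, so $\rho_1^*=\infty$. ∎

## 6. Conclusions

Under interval uncertainty, the common certificate problem has a semidefinite approximation of guaranteed quality for every quadratic supply. The worst-case loss of our approximation is of order $k_++1$, and no polynomial time method can lower the exponent of $k_+$ unless P = NP. The tightness results of [1] for Problems 1, 2A, 2B, 3A, and 3B correspond to the case in which the relevant index is zero.

Two questions remain open. The best constant in the linear bound for (21) lies, asymptotically, between $4/\pi$ and $25$. We also have no tightness result for feedback design (Problems 2B and 3B) when $D$ is uncertain.
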